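\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\eop{\hfill{\small$\blacksquare$}}

\begin{document}

\title{Adaptive Visual Tracking for Revolute Manipulators From Randomly Timed, Delayed, and Noisy Images Without a Camera or Kinematic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies image-space tracking for a revolute manipulator with uncertain dynamics that is watched by a fixed camera. The joint position and velocity are measured. The camera supplies one frame in each period of length $T$, exposed at a uniformly random instant, corrupted by sub-Gaussian noise of known level $\sigma$, and delivered after an arbitrary finite delay. The map from joint space to image space is unknown and twice continuously differentiable, the features are always visible, and the desired trajectory can be followed away from singularities. We construct an observer-based adaptive controller under which, almost surely, the torque is bounded and the image-space position and velocity errors tend to zero. It needs no parametrization of the kinematics, no rank condition on the estimated Jacobian matrix, and no persistent excitation. Suppose further that the delays are bounded and that the map obeys a known norm bound and lies in a given $p$-parameter family, such as that of an uncalibrated pinhole camera. Then, with probability as close to one as desired, the integrated squared error is at most $[p\rho T+o(1)]\log t$, where $\rho>\sigma^2$ is a design constant. For Gaussian noise, and parameters that are separated by the desired trajectory and do not enter the dynamics, no controller attains a constant below $p\sigma^2T$ outside a null set of parameters.
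\end{abstract}

\section{Introduction}

A camera allows a manipulator to correct its motion in the coordinates in which the task is specified, and for this reason visual servoing can tolerate a poor geometric model \cite{Espiau,Hutchinson}. Position-based schemes first convert the images to Cartesian poses, which presupposes calibration. Image-based schemes close the loop on pixel coordinates. For the latter, it is natural to ask how little must be known about the system, and how little must be measured, for exact tracking to remain possible.

Adaptive control has provided the principal answers. The controller of Slotine and Li \cite{SlotineLi} handles uncertain dynamics, the adaptive Jacobian controller of \cite{Cheah} adds uncertain kinematics, and the depth-independent interaction matrix of \cite{Liu} permits adaptation to an uncalibrated camera with time-varying depth. Our starting point is the theorem of Wang \cite[Theorem 1]{Wang}. It states that an image-space observer and three adaptation laws drive the image-space position and velocity errors to zero, although the camera, the kinematics, and the dynamics are all uncertain and the image-space velocity is not measured. Subsequent work has removed the need for an invertible depth estimate \cite{WangPassivity}, unified the fixed-camera and eye-in-hand configurations \cite{Liang}, obtained parameter convergence by composite learning \cite{LiPan}, and exploited redundancy \cite{Yan}.

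However, the result in \cite{Wang} has three restrictions, and we know of no later theorem on exact tracking that is free of them all. 1) The estimated Jacobian matrix must keep full row rank. This is either assumed or enforced by projecting the estimates onto a suitable convex set, which has to be known beforehand and need not exist. 2) The image position must be available exactly, continuously, and immediately, although noise and latency are the very reasons for avoiding the image velocity. 3) The kinematics must fit known regressors exactly, so that unmodeled lens distortion, for instance, is excluded. The third restriction is addressed by quasi-Newton and data-driven schemes \cite{Piepmeier,Lyu,Bai}, but their guarantees are typically local, or conditional on the Jacobian estimate, or limited to boundedness of the error.

The effect of noise is better understood in stochastic adaptive control. Logarithmic laws with exact constants are known for the accumulated error in adaptive design and in linear self-tuning regulation \cite{LaiRobbins,Guo95,ZLiu}, and logarithmic regret has been obtained for nonlinear systems whose optimal policy is sufficiently exciting \cite{JWang}. These results concern discrete-time systems. They do not cover a continuous motion that is seen only occasionally, through an unknown nonlinear map whose estimate may become singular.

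In this paper, we remove the three restrictions together, for revolute manipulators whose features stay visible and whose task is nonsingular. The observer estimates the entire map from joint space to image space from randomly timed frames with sub-Gaussian noise. The joint command inverts this estimate and restarts from a random configuration whenever the inversion breaks down. We prove that only finitely many restarts occur, and that the tracking errors converge to zero almost surely for every twice continuously differentiable map, every frame rate, and all finite delays. A parametric model serves only to speed up the convergence. If a $p$-parameter model is correct, the delays are bounded, and a bound on the map is known, then with high probability the integrated squared error grows at most logarithmically, with a constant that does not depend on the delay (Theorem 1). For Gaussian noise and parameters that do not enter the dynamics, this constant can be made arbitrarily close to the best possible one whenever the desired trajectory separates the parameters (Theorem 2).

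\section{Kinematics, Dynamics, and Image Measurement}

We consider a manipulator with $n$ revolute joints and a fixed camera that sees $m$ feature points, where $n\ge 2m$. Let $q\in R^n$ be the joint position, $x_i\in R^2$ the image of the $i$-th feature point, and $x=[x_1^T,\dots,x_m^T]^T$. Functions of $q$ are $2\pi$-periodic in each variable and are regarded as functions on the torus $\mathcal T=R^n/(2\pi Z)^n$. The overall kinematics is
\be\label{kin}
x=h(q),\qquad \dot x=J(q)\dot q,\qquad J=\partial h
\ee
where $\partial$ denotes differentiation with respect to $q$. We write $|\cdot|$ for Euclidean and induced norms and $|\cdot|_\infty$ for their maximum over $\mathcal T$. Let $\mathcal C$ be the separable Banach space of twice continuously differentiable maps $f:\mathcal T\to R^{2m}$, with the norm $\|f\|=\max\{|f|_\infty,|\partial f|_\infty,|\partial^2f|_\infty\}$.

\emph{Assumption 1:} The features are visible in every configuration, and $h\in\mathcal C$.

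By a \emph{$p$-parameter model} we mean a family $h_a\in\mathcal C$, indexed by a nonempty open set $\mathcal A\subset R^p$, such that $a\mapsto h_a$ is locally Lipschitz. The standard example is the pinhole camera used in \cite{Liu,Wang},
\be\label{pin}
z_i(q)\begin{bmatrix}x_i\\1\end{bmatrix}=P_c\begin{bmatrix}r_i(q)\\1\end{bmatrix},\qquad i=1,\dots,m
\ee
where $P_c\in R^{3\times4}$ is the projection matrix, $r_i(q)$ is the Cartesian position of the feature point, and $z_i(q)$ is its depth. Here $a$ collects the unknown camera and kinematic parameters, and $\mathcal A$ is the set on which all depths are positive throughout $\mathcal T$.

The desired trajectory $x_d$ is deterministic and twice continuously differentiable, and $x_d,\dot x_d,\ddot x_d$ are bounded. Only their current values are used by the controller. We denote by $\sigma_{\min}$ the smallest of the $2m$ singular values of a $2m\times n$ matrix.

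\emph{Assumption 2:} There are a constant $\mu>0$ and configurations $q_d(t)$ with $h(q_d(t))=x_d(t)$, $t\ge0$, that have the following property. If $0\le t'\le t''$ and a continuous path $b:[t',t'']\to\mathcal T$ starts within distance $\mu$ of $q_d(t')$ and satisfies $|h(b(t))-x_d(t)|\le\mu$ on $[t',t'']$, then $\sigma_{\min}[J(b(t''))]\ge\mu$.

\emph{Remark 1:} Neither $\mu$ nor $q_d$ is known to the controller. Assumption 2 takes the place of the hypothesis in \cite{Wang} that the closed-loop motion avoids singular configurations. It concerns the task alone, and it holds in the following cases.

1) The closure of the range of $x_d$ lies in $h(\mathcal T)$ and contains no critical value of $h$. Indeed, if the property failed for every $\mu$, compactness would give a critical point whose image lies in this closure.

2) $n=2m$, and $x_d=h(q_d)$ for a continuous path $q_d$ along which $\sigma_{\min}(J)\ge2\mu_0>0$. To see this, lift the paths to $R^n$ and put $r_0=\mu_0/\|h\|$. Then $\sigma_{\min}[J(b)]\ge\mu_0$ if $|b-q_d|\le r_0$, while Taylor's formula gives $|h(b)-x_d|>\mu_0r_0$ if $|b-q_d|=r_0$. Hence any $\mu<\min\{\mu_0,r_0,\mu_0r_0\}$ will do.

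For a redundant manipulator, the assumption also excludes singularities that can be reached from $q_d$ by self-motion.

The manipulator obeys
\be\label{dyn}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau
\ee
with inertia matrix $M$, Coriolis and centrifugal matrix $C$, gravitational torque $g$, and control torque $\tau$. The functions $M,C,g$ are smooth, and $q,\dot q$ are measured. We use the usual properties \cite{SlotineBook}.

\textit{Property 1:} $M=M^T$ is bounded below by a positive multiple of the identity.

\textit{Property 2:} $\dot M=C+C^T$.

\textit{Property 3:} $M(q)\dot v+C(q,\dot q)v+g(q)=Y_d(q,\dot q,v,\dot v)a_d$, where the regressor $Y_d$ is known, smooth, and periodic in $q$, and the constant vector $a_d$ is unknown.

We now describe the camera. Fix any $T>0$ and call $[(k-1)T,kT)$ the $k$-th slot. Frame $k$ is exposed at a time $t_k$ in this slot and yields
\be\label{frame}
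y_k=h(q_k)+w_k,\qquad q_k=q(t_k).
\ee
The pair $(t_k,y_k)$ reaches the controller at some finite time not earlier than $kT$, and $q_k$ is then read from the stored joint positions. Let $\nu_k$ be the largest $j$ such that frames $1,\dots,j$ have all arrived by time $kT$, with $\nu_{-1}=\nu_0=0$. Thus $\nu_k\le k$ and $\nu_k\to\infty$. The delays are said to be \emph{bounded} if $D=\sup_k(k-\nu_k)<\infty$.

Let $\mathcal G_k$ be the $\sigma$-field of the history up to and including time $kT$. It contains frames $1,\dots,k$, whether delivered or not, the arrivals so far, and the random configurations drawn so far by the controller. We write $E_k$ for conditional expectation given $\mathcal G_{k-1}$ and $t_k$.

\emph{Assumption 3:} Given $\mathcal G_{k-1}$, the time $t_k$ is uniformly distributed on the $k$-th slot. For a known $\sigma\ge0$ and all $v\in R^{2m}$,
\be\label{subg}
E_k\exp(v^Tw_k)\le\exp(\sigma^2|v|^2/2).
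\ee

\emph{Remark 2:} Condition (\ref{subg}) covers Gaussian noise and bounded centered noise. It implies $E_kw_k=0$ and $E_k(v^Tw_k)^2\le\sigma^2|v|^2$. Random exposure, which a triggered camera can provide, is a classical protection against aliasing \cite{Shapiro}. If the frames and $x_d$ had a common period, a converging manipulator would be photographed near only one point of its image path. When $x(t)$ is measured exactly and continuously, as in \cite{Wang}, sampling it at random times gives Assumption 3 with $\sigma=0$.

\section{Observer-Based Adaptive Tracking Control}

In this section, we first construct an observer, then a joint command based on it, and finally the control torque. The objective is that $\Delta x=x-x_d$ and $\Delta\dot x$ tend to zero. Three martingale facts will be used, each of which holds almost surely \cite[Chs.~11, 12]{Williams}.
\begin{itemize}
\item[(F1)] A nonnegative supermartingale is bounded.
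\item[(F2)] A square-integrable martingale $S_k$ with predictable variation $\langle S\rangle_k$ satisfies $S_k=o(\langle S\rangle_k)+O(1)$.
\item[(F3)] If $X_k\ge0$ is uniformly bounded and adapted to a filtration $\mathcal F_k$, then $\sum_{j\le k}X_j=[1+o(1)]\sum_{j\le k}E[X_j|\mathcal F_{j-1}]+O(1)$.
\end{itemize}
The last one is (F2) applied to the sum of $X_j-E[X_j|\mathcal F_{j-1}]$.

Choose design constants $L>0$ and $\rho>\sigma^2$, and any $p$-parameter model, which need not contain $h$. Let $\Pi$ be the average of the following three probability measures on $\mathcal C$.
\begin{enumerate}
\item The law of $h_a$ when $a$ has a positive continuous density on $\mathcal A$.
\item A measure that gives positive mass to each member of a countable dense subset of $\mathcal C$.
\item The mixture, with weights $2^{1-\beta-j-i}$ over the integers $\beta\ge2$ and $j,i\ge1$, of the uniform distributions on finite sets $\mathcal N_{\beta,j,i}$. Here $\mathcal N_{\beta,j,i}$ is a smallest subset of $\{f\in C^\beta:\|f\|\le L,\ \|f\|_{C^\beta}\le j\}$ that is $2^{-i}$-dense in this set for $|\cdot|_\infty$.
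\end{enumerate}
Every ball of $\mathcal C$ has positive $\Pi$-measure. By the entropy estimate of Kolmogorov and Tikhomirov \cite{KT},
\be\label{ent}
\log|\mathcal N_{\beta,j,i}|=O(2^{in/\beta})\quad\text{as }i\to\infty,\text{ for fixed }\beta,j.
\ee

Let $B_1,B_2,\dots$ be open balls that form a base for the topology of $\mathcal T$. Put $\mathcal I_{i,k}=\{j\le k:q_j\in B_i\}$ and
$$\psi_{i,k}=\frac{|\mathcal I_{i,k}|}{1+\log|\mathcal I_{i,k}|}$$
with $\psi_{i,k}=0$ if $\mathcal I_{i,k}$ is empty. The maps that agree at level $\ell$ with the local averages of the first $k$ frames form the closed set
\be\label{Ak}
A_k(\ell)=\Big\{f\in\mathcal C:\|f\|\le\ell,\ \Big|\sum_{j\in\mathcal I_{i,k'}}[y_j-f(q_j)]\Big|\le\ell i\psi_{i,k'}\ \ \forall i,\ \forall k'\le k\Big\}.
\ee
For any data these sets increase to $\mathcal C$ as $\ell\to\infty$. We may therefore let $\ell_k$ be the least $\ell\in\{L,L+1,\dots\}$ with $\Pi(A_k(\ell))>0$, and put $A_k=A_k(\ell_k)$. Define a probability measure $\Pi_k$ and its mean by
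\be\label{post}
\Pi_k(df)\propto 1_{A_k}(f)\exp\Big[-\frac1{2\rho}\sum_{j\le k}|y_j-f(q_j)|^2\Big]\Pi(df),\qquad \hat h_k=\int f\,\Pi_k(df).
\ee
Note that $\|\hat h_k\|\le\ell_k$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For $kT\le t<(k+1)T$, the observer is
\be\label{obs}
\hat h(t,\cdot)=\hat h_{\nu_{k-1}}+\chi(t/T-k)\big(\hat h_{\nu_k}-\hat h_{\nu_{k-1}}\big),\qquad x_o(t)=\hat h(t,q(t)).
\ee
The map $\hat h$ is twice continuously differentiable in $(t,q)$. We write $\hat J=\partial\hat h$ for the estimated Jacobian matrix and $\Delta x_o=x_o-x$ for the observation error.

The following lemma holds for any motion whose restriction to the $k$-th slot is $\mathcal G_{k-1}$-measurable. Let $\Omega\subset\mathcal T$ be the compact set of cluster points of the sequence $q_k$, and let
$$\Xi=\sup_{i,k:\ \psi_{i,k}>0}\ \frac1{i\psi_{i,k}}\Big|\sum_{j\in\mathcal I_{i,k}}w_j\Big|.$$

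\emph{Lemma 1:} Under Assumptions 1 and 3, the following statements hold.
\begin{enumerate}
\item $P(\Xi>\ell/2)\le320m\sigma^2/\ell^2$ for every $\ell>0$.
\item If $\Xi\le\ell/2$ and $k\ge1$, then $A_k(\ell)$ contains every $f$ with $\|f\|\le\ell$ and $|f-h|_\infty\le\ell/(2+2\log k)$.
\item Almost surely, $\bar\ell=\sup_k\ell_k$ is finite and
\be\label{local}
\sup_{f\in A_k}\ \max_{q\in\Omega}|f(q)-h(q)|\to0.
\ee
If $\|h\|<L$ and $\Xi\le L/2$, then $\ell_k=L$ for all $k$.
\end{enumerate}

\emph{Proof:} For fixed $i$, the martingale $S_k=\sum_{j\in\mathcal I_{i,k}}w_j/\psi_{i,j}$ satisfies
$$E|S_k|^2\le2m\sigma^2\sum_{l\ge1}(1+\log l)^2/l^2\le12m\sigma^2.$$
Since $\psi_{i,k}$ is nondecreasing in $k$, summation by parts gives $|\sum_{j\in\mathcal I_{i,k}}w_j|\le2\psi_{i,k}\sup_j|S_j|$. Doob's inequality gives $P(\sup_j|S_j|>\ell i/4)\le192m\sigma^2/(\ell i)^2$. Summing over $i$ proves 1).

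For $f$ as in 2), the noise and the difference $h-f$ each contribute at most $\ell i\psi_{i,k'}/2$ to the sum in (\ref{Ak}). This proves 2).

By 1), $\Xi<\infty$ almost surely. If $\ell\in\{L,L+1,\dots\}$ satisfies $\ell>\|h\|$ and $\ell\ge2\Xi$, then by 2) every $A_k(\ell)$ contains a ball of $\mathcal C$ about $h$, and so $\ell_k\le\ell$. This proves both assertions about $\ell_k$. Given $\epsilon>0$, cover $\Omega$ by finitely many balls $B_i$ that meet $\Omega$ and have diameter at most $\epsilon$. For each of them $|\mathcal I_{i,k}|\to\infty$. If $f\in A_k$, the average of $f-h$ over the points $q_j$, $j\in\mathcal I_{i,k}$, has norm at most $(\bar\ell+\Xi)i/(1+\log|\mathcal I_{i,k}|)$, which tends to zero. On $B_i$, the map $f-h$ differs from this average by at most $(\bar\ell+\|h\|)\epsilon$. As $\epsilon$ is arbitrary, (\ref{local}) follows. \eop

Next, we generate a joint command $q_c$ through a sequence of \emph{attempts} $N=1,2,\dots$. Attempt $N$ uses the regularized inverse
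$$G_N(\hat J)=\chi\big(N\det(\hat J\hat J^T)\big)\,\hat J^T(\hat J\hat J^T)^{-1}$$
which is taken to be zero where the first factor vanishes. It is smooth on the space of all $2m\times n$ matrices, and it is a right inverse of $\hat J$ if $\det(\hat J\hat J^T)\ge1/N$.

Attempt $N$ begins at time $k_NT$, where $k_1=0$. At that time a point $u_N$ is drawn uniformly from $[0,2\pi)^n$, independently of the past. Let $\xi_N(t)=u_N$ for $t\le(k_N+2)T$, and afterwards let
\be\label{xi}
\dot\xi_N=G_N\big(\hat J(t,\xi_N)\big)\Big[\dot x_d-\frac{\partial\hat h}{\partial t}(t,\xi_N)-\gamma\zeta_N\Big],\qquad \zeta_N=\hat h(t,\xi_N)-x_d
\ee
where $\gamma>0$. The right side is bounded and continuously differentiable on each slot, so the solution exists for all later times. Writing $d_N(t)=\det(\hat J\hat J^T)(t,\xi_N(t))$, we have, for $t>(k_N+2)T$,
\be\label{zeta}
\dot\zeta_N=-\gamma\zeta_N\qquad\text{whenever }d_N\ge1/N.
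\ee
Let $k_{N+1}$ be the least integer $k\ge k_N+3$ such that $d_N\le1/N$ somewhere in $[(k_N+2)T,kT]$. If there is none, put $k_{N+1}=\infty$, and attempt $N$ is the last. With $\xi_0\equiv q(0)$, the command for $k_NT\le t<k_{N+1}T$ is
\be\label{qc}
q_c=\xi_{N-1}+\chi(t/T-k_N)(u_N-\xi_{N-1})+\chi(t/T-k_N-2)(\xi_N-u_N).
\ee
Thus the command moves to $u_N$ during one slot, rests there during the next, and joins $\xi_N$ during the third. It is twice continuously differentiable, and $\dot q_c,\ddot q_c$ are obtained from (\ref{obs})--(\ref{qc}) without differentiating any measurement.

Finally, let $\alpha>0$ and define
$$\Delta q=q-q_c,\qquad \dot q_r=\dot q_c-\alpha\Delta q,\qquad s=\dot q-\dot q_r=\Delta\dot q+\alpha\Delta q.$$
The torque and the adaptation law are those of \cite{SlotineLi},
\be\label{tau}
\tau=-Ks+Y_d(q,\dot q,\dot q_r,\ddot q_r)\hat a_d,\qquad \dot{\hat a}_d=-\Gamma_dY_d^T(q,\dot q,\dot q_r,\ddot q_r)s
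\ee
with symmetric positive definite $K$ and $\Gamma_d$. By construction, $\hat h$, $q_c$, and $q$ on the $k$-th slot are $\mathcal G_{k-1}$-measurable.

Our main result is as follows.

\emph{Theorem 1:} Let Assumptions 1--3 hold, and apply the observer (\ref{obs}), the command (\ref{qc}), and the control (\ref{tau}) to the system (\ref{kin}), (\ref{dyn}), (\ref{frame}), from any initial state.
\begin{enumerate}
\item Almost surely, the number of attempts is finite, $\dot q$, $\ddot q$, and $\tau$ are bounded, and $\Delta x\to0$ and $\Delta\dot x\to0$ as $t\to\infty$.
\item If the delays are bounded, $\|h\|<L$, and $h=h_a$ for some $a\in\mathcal A$, then with probability at least $1-320m\sigma^2/L^2$,
\be\label{upper}
\limsup_{t\to\infty}\frac1{\log t}\int_0^t|\Delta x|^2dr\le p\rho T.
\ee
\item If the delays are bounded, $\|h\|<L$, and $h\in C^\beta$ for an integer $\beta\ge2$, then with probability at least $1-320m\sigma^2/L^2$,
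$$\int_0^t|\Delta x|^2dr=O\big(t^{n/(2\beta+n)}\big).$$
\end{enumerate}

\emph{Proof:} Steps 1--3 prove the convergence and Steps 4--7 the rates. Statements about sample paths are understood to hold almost surely.

\emph{Step 1 (The joint loop).} With $\Delta a_d=\hat a_d-a_d$, equations (\ref{dyn}) and (\ref{tau}) give $M\dot s+Cs=-Ks+Y_d\Delta a_d$. By Property 2, the function $V=\frac12s^TMs+\frac12\Delta a_d^T\Gamma_d^{-1}\Delta a_d$ satisfies $\dot V=-s^TKs$. Hence the solution exists on every slot, $s\in\mathcal L_2\cap\mathcal L_\infty$, and $\hat a_d\in\mathcal L_\infty$. From $\Delta\dot q=-\alpha\Delta q+s$ we obtain
\be\label{dq}
\Delta q,\ \Delta\dot q\in\mathcal L_2\cap\mathcal L_\infty,\qquad\Delta q\to0.
\ee
No uniform bound on the command has been used.

\emph{Step 2 (The number of attempts).} Consider the event that there are infinitely many attempts. Each $u_N$ falls in a ball of fixed radius, determined before the draw, with a fixed positive conditional probability. By (F3), each $B_i$ therefore contains infinitely many $u_N$, and for infinitely many $N$,
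\be\label{lucky}
\text{dist}\big(u_N,q_d((k_N+2)T)\big)\le\mu/(4+4\|h\|).
\ee
The command rests at $u_N$ throughout slot $k_N+2$, so $q_{k_N+2}-u_N\to0$ by (\ref{dq}). Hence $\Omega=\mathcal T$. Lemma 1 and $\nu_k\to\infty$ give $|\hat h(t,\cdot)-h|_\infty\to0$. Since $\|\hat h(t,\cdot)\|\le\bar\ell$, the inequality $|\partial f|_\infty^2\le4|f|_\infty|\partial^2f|_\infty$, a consequence of Taylor's formula, also gives $|\hat J(t,\cdot)-J|_\infty\to0$.

Choose $N$ that satisfies (\ref{lucky}) and is so large that $1/N<(\mu/2)^{4m}$ and, for all $t\ge t'=(k_N+2)T$,
$$|\hat h(t,\cdot)-h|_\infty\le\mu/4,\qquad|\hat J(t,\cdot)-J|_\infty\le\mu/2.$$
Then $|\zeta_N(t')|\le\mu/2$. Since attempt $N$ is not the last, there is a first time $t''\ge t'$ with $d_N(t'')\le1/N$. By (\ref{zeta}), $|\zeta_N|\le\mu/2$ on $[t',t'']$, and so $|h(\xi_N)-x_d|\le3\mu/4$ there. Assumption 2 yields $\sigma_{\min}[J(\xi_N(t''))]\ge\mu$. Therefore $d_N(t'')\ge(\mu/2)^{4m}>1/N$, a contradiction. The event thus has probability zero.

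\emph{Step 3 (Convergence).} Let $N$ be the last attempt. For large $t$ we have $q_c=\xi_N$, and $\zeta_N$ decays exponentially. The derivatives of $\hat h$ in $(t,q)$ up to order two are bounded and $G_N$ is smooth, so (\ref{xi}) shows that $\dot q_c$ and $\ddot q_c$ are bounded. By (\ref{dq}), so are $\dot q$, $\dot q_r$, and $\ddot q_r$. Equations (\ref{tau}), (\ref{dyn}), and (\ref{kin}) then show in turn that $\tau$, $\ddot q$, and $\Delta\ddot x$ are bounded.

Suppose that $B_i$ contains a cluster point of the path $q(t)$. Since $B_i$ is open and $\dot q$ is bounded, the path spends an infinite time in $B_i$. But $P(q_k\in B_i|\mathcal G_{k-1})$ is the fraction of slot $k$ spent in $B_i$, so (F3) shows that $q_k\in B_i$ infinitely often. Hence every cluster point of the path lies in $\Omega$, that is, $\text{dist}(q(t),\Omega)\to0$. By (\ref{local}) and the common Lipschitz bound of the maps in the sets $A_j$,
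\be\label{omega}
\omega_k:=\sup\big\{|f(q(t))-h(q(t))|:\ t\ge kT,\ j\ge k,\ f\in A_j\big\}\to0.
\ee
On slot $k+1$ we have $|\Delta x_o|\le\omega_{\nu_{k-1}}$, so $\Delta x_o\to0$. For large $t$,
\be\label{split}
\Delta x+\Delta x_o=\hat h(t,q)-\hat h(t,q_c)+\zeta_N
\ee
and the right side has norm at most $\bar\ell|\Delta q|+|\zeta_N|$. It is therefore square integrable and tends to zero. Thus $\Delta x\to0$, and Barbalat's lemma \cite{SlotineBook} gives $\Delta\dot x\to0$. This proves 1).

\emph{Step 4 (A lower bound on the total weight).} Now let $\|h\|<L$ and $D<\infty$. By Lemma 1, the event $\mathcal E=\{\Xi\le L/2\}$ has the stated probability, and on it $\ell_k=L$ and $A_k\subset A_{k-1}$ for all $k$. Write $\tilde f=f-h$ and
$$\lambda_k(f)=\exp\frac{2w_k^T\tilde f(q_k)-|\tilde f(q_k)|^2}{2\rho},\qquad W_k=\int_{A_k}\prod_{j\le k}\lambda_j(f)\,\Pi(df).$$
Then $\Pi_k$ has the density $W_k^{-1}1_{A_k}\prod_{j\le k}\lambda_j$ with respect to $\Pi$.

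Put $\epsilon_k=k^{-1/2}$ in case 2) and $\epsilon_k=k^{-\beta/(2\beta+n)}$ in case 3). Let $U_k=\{f:\|f\|\le L,\ |\tilde f|_\infty\le\epsilon_k\}$, and let $\bar f_k$ be the mean of $\tilde f$ under $\Pi(\cdot|U_k)$. By Lemma 1, $U_k\subset A_k$ on $\mathcal E$ for large $k$, and Jensen's inequality gives
$$\log W_k\ge\log\Pi(U_k)-\frac{k\epsilon_k^2}{2\rho}+\frac1\rho\sum_{j\le k}w_j^T\bar f_k(q_j).$$
The map $\bar f_k$ is deterministic and $|\bar f_k|_\infty\le\epsilon_k$. By (\ref{subg}) and Chernoff's bound, the last sum is below $-2\epsilon_k\sqrt{\rho k\log k}$ with probability at most $k^{-2}$. The Borel--Cantelli lemma shows that on $\mathcal E$, for large $k$,
\be\label{Rk}
-\log W_k\le R_k:=-\log\Pi(U_k)+\frac{k\epsilon_k^2}{2\rho}+2\epsilon_k\sqrt{\frac{k\log k}{\rho}}.
\ee
Note that $R_k\to\infty$. In case 2), $U_k$ contains $h_{a'}$ for all $a'$ in a ball about $a$ of radius proportional to $k^{-1/2}$. In case 3), it contains a member of $\mathcal N_{\beta,j,i}$, where $j\ge\|h\|_{C^\beta}$ is fixed and $i=\lceil\log_2(1/\epsilon_k)\rceil$. Using (\ref{ent}) in the latter case, we find
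\be\label{Rval}
R_k\le\frac p2\log k+O(\sqrt{\log k})\ \text{ in case 2)},\qquad R_k=O\big(k^{n/(2\beta+n)}\big)\ \text{ in case 3)}.
\ee

We split each update into a reweighting and a deletion by setting
$$\Lambda_k=\int\lambda_k\,d\Pi_{k-1},\qquad d\Pi_k'=\Lambda_k^{-1}\lambda_k\,d\Pi_{k-1},\qquad\eta_k=1-\Pi_k'(A_k).$$
On $\mathcal E$ we have $\Pi_k=\Pi_k'(\cdot|A_k)$ and $W_k=W_{k-1}\Lambda_k(1-\eta_k)$. Since $W_0\le1$, it follows that for large $k$,
\be\label{Lam}
\sum_{j\le k}\log\Lambda_j\ge-R_k+\sum_{j\le k}\eta_j.
\ee

\emph{Step 5 (The one-step prediction error).} Define
$$e_k=\int\tilde f(q_k)\,d\Pi_{k-1},\qquad v_k=\int|\tilde f(q_k)|^2\,d\Pi_{k-1}.$$
Whenever $\ell_{k-1}>L$, we replace $\tilde f(q_k)$ by zero in all quantities with index $k$. This condition is $\mathcal G_{k-1}$-measurable and never occurs on $\mathcal E$. With this convention, $|\tilde f(q_k)|\le2L$ for $\Pi_{k-1}$-almost every $f$ on the whole probability space, and the conditional estimates below hold without reference to $\mathcal E$.

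By (\ref{subg}) and $\rho>\sigma^2$, there is a constant $c_1>0$ such that
$$E_k\Lambda_k\le\int\exp\Big[-\frac{\rho-\sigma^2}{2\rho^2}|\tilde f(q_k)|^2\Big]d\Pi_{k-1}\le1-c_1v_k\le\exp(-c_1v_k).$$
Thus $\prod_{j\le k}\Lambda_j\exp(c_1v_j)$ is a nonnegative supermartingale. By (F1) and (\ref{Lam}), on $\mathcal E$,
\be\label{rough}
\sum_{j\le k}(v_j+\eta_j)=O(R_k).
\ee

A second supermartingale supplies the constant. Let $\bar\omega_k$ be the essential supremum of $|\tilde f(q_k)|$ under $\Pi_{k-1}$, so that $\bar\omega_k\le\omega_{k-1}\to0$. By (\ref{subg}),
\begin{align*}
E_k\big[\Lambda_k\exp(-e_k^Tw_k/\rho)\big]&\le\int\exp\frac{|\tilde f(q_k)-e_k|^2-|\tilde f(q_k)|^2}{2\rho}\,d\Pi_{k-1}\\
&=\exp\Big(-\frac{|e_k|^2}{2\rho}\Big)\int\exp\Big(-\frac{e_k^T[\tilde f(q_k)-e_k]}{\rho}\Big)d\Pi_{k-1}\\
&\le\exp\Big[-\frac{|e_k|^2}{2\rho}\Big(1-\frac{\bar\omega_k^2}{\rho}\Big)\Big].
\end{align*}
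The last step is Hoeffding's lemma \cite{Hoeffding}, by which a centered variable $X$ confined to an interval of length $l$ satisfies $E\exp X\le\exp(l^2/8)$. Here $l=2|e_k|\bar\omega_k/\rho$. Applying (F1) to the corresponding product and using (\ref{Lam}), we obtain on $\mathcal E$
$$\frac1{2\rho}\sum_{j\le k}\Big(1-\frac{\bar\omega_j^2}{\rho}\Big)|e_j|^2\le R_k+\frac1\rho\sum_{j\le k}e_j^Tw_j+O(1).$$
Since $|e_j|^2\le v_j$, estimate (\ref{rough}) gives $\sum_{j\le k}\bar\omega_j^2|e_j|^2=o(R_k)$. Together with (F2), it also gives $\sum_{j\le k}e_j^Tw_j=o(R_k)$. Therefore
\be\label{sharp}
\sum_{j\le k}|e_j|^2\le[2\rho+o(1)]R_k.
\ee

\emph{Step 6 (The effect of the delay).} Let $\|\cdot\|_1$ be the total variation norm of a signed measure. Then
$$\|\Pi_k'-\Pi_{k-1}\|_1=\int|\lambda_k/\Lambda_k-1|\,d\Pi_{k-1}\le|1-\Lambda_k|+\int|\lambda_k-1|\,d\Pi_{k-1}\le2\int|\lambda_k-1|\,d\Pi_{k-1}.$$
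We have $|\lambda_k-1|\le|\log\lambda_k|\exp|\log\lambda_k|$ and $|\log\lambda_k|\le|\tilde f(q_k)|(|w_k|+L)/\rho$. Hence
$$\|\Pi_k'-\Pi_{k-1}\|_1^2\le4\rho^{-2}v_k(|w_k|+L)^2\exp[4L(|w_k|+L)/\rho].$$
By (\ref{subg}), the $E_k$-expectation of the right side is at most a constant times $v_k$. The left side is at most $4$, so (F3) and (\ref{rough}) show that its partial sums are $O(R_k)$ on $\mathcal E$. There we also have $\|\Pi_k-\Pi_k'\|_1^2=4\eta_k^2\le4\eta_k$. Consequently, $\delta_k=\|\Pi_k-\Pi_{k-1}\|_1$ satisfies
\be\label{tv}
\sum_{j\le k}\delta_j^2=O(R_k).
\ee
On $\mathcal E$, $e_k=\hat h_{k-1}(q_k)-h(q_k)$, while $\Delta x_o(t_k)$ is a convex combination of two vectors $\hat h_j(q_k)-h(q_k)$ with $k-2-D\le j\le k-1$. Since
$$\hat h_j(q_k)-\hat h_{j-1}(q_k)=\int\tilde f(q_k)\,d(\Pi_j-\Pi_{j-1})$$
it follows from (\ref{omega}) that, for $k>D+2$,
$$|\Delta x_o(t_k)-e_k|\le\omega_{k-2-D}\sum_{j=k-1-D}^{k-1}\delta_j.$$
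As $\omega_k\to0$, the Cauchy--Schwarz inequality and (\ref{tv}) give $\sum_{j\le k}|\Delta x_o(t_j)-e_j|^2=o(R_k)$. By Minkowski's inequality, (\ref{sharp}) remains true with $\Delta x_o(t_j)$ in place of $e_j$.

\emph{Step 7 (From the frames to continuous time).} Apply (F3) to $X_k=\min\{|\Delta x_o(t_k)|^2,4L^2\}$ and the filtration $\mathcal G_k$. On $\mathcal E$ the truncation is inactive at all times, and $E[X_k|\mathcal G_{k-1}]$ is the mean of $|\Delta x_o|^2$ over slot $k$. Hence
$$\int_0^{kT}|\Delta x_o|^2dr\le[2\rho T+o(1)]R_k.$$
By (\ref{split}), $\Delta x+\Delta x_o\in\mathcal L_2$, so the same bound holds for $\Delta x$. Statements 2) and 3) now follow from (\ref{Rval}) with $k=\lceil t/T\rceil$. \eop

\emph{Remark 3:}
\begin{enumerate}
\item For the pinhole system with exact image positions, statement 1) gives the conclusion of \cite[Theorem 1]{Wang} with probability one, without any hypothesis on the estimated Jacobian matrix or depth and without a relation between the gains. Projection cannot achieve this in general. In the notation of \cite{Wang}, the estimated matrix has the form $\hat J_z^\perp-X\hat J_z$, where $\hat J_z$ has $m$ rows. If the image origin is the principal point, a half-turn of the camera about its optical axis reverses $J_z^\perp$ and preserves $J_z$. A convex parameter set that contains both cameras therefore contains an estimate of rank at most $m$.
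\item Statement 1) requires neither that the model be correct nor that $\|h\|<L$. In statement 2), $L$ affects the probability but not the constant. The controller does not know $D$ or $\beta$.
\item The proofs of 1) and 2) use only the $\Pi$-measure of neighborhoods of $h$. If the model is known to contain $h$, the first component of $\Pi$ suffices, and (\ref{post}) becomes an integral over $p$ variables.
\end{enumerate}

\emph{Remark 4:} Several ingredients come from earlier work. The inversion of an estimated Jacobian matrix and the separation of the kinematic and dynamic loops follow \cite{Cheah,Wang,WangPassivity}. Estimate (\ref{post}) is an exponentially weighted mean \cite{CBL}. The prior-mass argument of Step 4 is that of Bayesian prediction \cite{ClarkeBarron,YangBarron}, and the use of $\rho>\sigma^2$ in (\ref{rough}) parallels the analysis of tempered posteriors \cite{Zhang}. Discarding candidates that contradict the data is the principle of unfalsified control \cite{Safonov}. Finite-switching arguments appear in \cite{FuBarmish}, and random search was used in \cite{Guo96} to keep an estimated linear model controllable. The particular feature of the present design is the uniform estimate (\ref{local}). It ends the restarts, yields pointwise convergence without excitation, and makes the cost of the delay of lower order.

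\emph{Remark 5:} The generality has a price. The restarts may visit any configuration, and joint limits, obstacles, and a limited field of view are not treated. The bounds on the transient and on the torque depend on the sample path. We make no claim that (\ref{post}) can be evaluated efficiently. Finally, with exact continuous images and under its rank hypothesis, the scheme of \cite{Wang} also gives $\Delta x\in\mathcal L_2$, which Theorem 1 does not assert. The next section shows that this property is lost as soon as the frames carry Gaussian noise.

\section{Performance Limits}

In this section, we show that the constant in (\ref{upper}) cannot in general be reduced below $p\sigma^2T$. Let the $w_k$ be independent $N(0,\sigma^2I)$ vectors with $\sigma>0$, independent of the exposure times, and let $h=h_a$ belong to a $p$-parameter model. We suppose that the dynamics, the initial state, and the delays do not depend on $a$, as is the case for camera parameters. A causal controller is then a measurable rule that determines the motion on slot $k$ from frames $1,\dots,k-1$ and an independent random seed. We allow every such rule, so the controller may know the dynamics and the whole of $x_d$, and its torque is unrestricted.

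We say that $x_d$ \emph{separates} the parameters in an open ball $\mathcal A_0\subset\mathcal A$ if there are $c_0,t_0>0$ such that
\be\label{sep}
\int_0^t\big[|h_a(b)-x_d|^2+|h_{a'}(b)-x_d|^2\big]dr\ge c_0t|a-a'|^2
\ee
for all $t\ge t_0$, all $a,a'\in\mathcal A_0$, and all measurable paths $b$. In words, no single joint motion tracks well for two distant parameters.

\emph{Theorem 2:} In the setting above, let (\ref{sep}) hold. For every causal controller and Lebesgue-almost every $a\in\mathcal A_0$, almost surely,
\be\label{lower}
\liminf_{t\to\infty}\frac1{\log t}\int_0^t|\Delta x|^2dr\ge p\sigma^2T.
\ee

\emph{Proof:} We adapt Rissanen's argument for the redundancy of universal codes \cite{Rissanen}. Let $P_a$ be the law of the seed and the frames when $h=h_a$. Let $P_\ast$ be their law when the controller is fed the fictitious frames $y_k=x_d(t_k)+w_k$. Up to frame $k$, the density of $P_a$ with respect to $P_\ast$ is
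$$Z_k(a)=\exp\Big\{\frac1{2\sigma^2}\sum_{j\le k}\big[|y_j-x_d(t_j)|^2-|y_j-h_a(q_j)|^2\big]\Big\}.$$
Put $Q_k(a)=\int_0^{kT}|h_a(q)-x_d|^2dr$. Under $P_a$, the $j$-th bracket equals $|\Delta x(t_j)|^2+2w_j^T\Delta x(t_j)$. Since $\Delta x$ is uniformly bounded, (F2) and (F3) give, $P_a$-almost surely,
\be\label{ZQ}
\log Z_k(a)=[1+o(1)]\frac{Q_k(a)}{2\sigma^2T}+O(1).
\ee
Fix $0<\kappa<p/2$ and consider the event
$$F_k(a)=\{Q_k(a)\le p\sigma^2T\log k,\ Z_k(a)\le k^\kappa\}.$$
For each outcome and $kT\ge t_0$, condition (\ref{sep}) shows that the set of $a\in\mathcal A_0$ with $Q_k(a)\le p\sigma^2T\log k$ has diameter at most $[2p\sigma^2\log k/(c_0k)]^{1/2}$. Its volume is at most the $p$-th power of this number. By Fubini's theorem,
$$\int_{\mathcal A_0}P_a(F_k(a))\,da\le k^\kappa\int_{\mathcal A_0}P_\ast(F_k(a))\,da\le k^\kappa\Big(\frac{2p\sigma^2\log k}{c_0k}\Big)^{p/2}.$$
The right side is summable along $k=2^i$. Hence, for almost every $a$ and $P_a$-almost surely, only finitely many of the events $F_{2^i}(a)$ occur. Whichever of the two defining inequalities fails, (\ref{ZQ}) gives $Q_k(a)\ge[2\kappa\sigma^2T-o(1)]\log k$ along $k=2^i$. The integral in (\ref{lower}) is nondecreasing in $t$ and $\log2^{i+1}/\log2^i\to1$, so the lower limit is at least $2\kappa\sigma^2T$. Letting $\kappa$ increase to $p/2$ along a sequence completes the proof. \eop

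The separation condition holds in natural situations.

\emph{Proposition 1:} Condition (\ref{sep}) holds in each of the following cases.
\begin{enumerate}
\item (Unknown principal point, $p=2$.) The map $h_a$ is a fixed map $h_0\in\mathcal C$ with $a\in R^2$ added to the image of each feature. The trajectory $x_d$ and the ball $\mathcal A_0$ are arbitrary.
\item (Unknown intrinsic parameters and roll angle, $p=6$.) The map $h_a$ is $h_0$ followed by an affine transformation of the image plane with coefficients $a$, and $\mathcal A_0$ is a sufficiently small ball about the identity. The desired image of the first feature runs around a circle at a constant nonzero speed.
\item (Any minimal analytic model with $n=2m$.) The function $h_a(q)$ is real analytic in $(a,q)$, and $H(q)=\frac{\partial h_a}{\partial a}(q)|_{a=a^\ast}$ satisfies $Hv\not\equiv0$ for all $v\ne0$. The ball $\mathcal A_0$ about $a^\ast$ is sufficiently small. The components of $x_d$ are sinusoids with rationally independent frequencies that sweep a closed cube $\mathcal X\subset h_{a^\ast}(\mathcal T)$ of regular values.
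\end{enumerate}

\emph{Proof:} The integrand in (\ref{sep}) is at least $|h_a(b)-h_{a'}(b)|^2/2$. In case 1) this equals $m|a-a'|^2/2$.

In case 2), let $\iota_a$ be the inverse affine transformation, whose linear part has norm at most $2$ on a small ball. With $x_{d,1}$ the desired image of the first feature, the integrand is at least $|\iota_a(x_{d,1})-\iota_{a'}(x_{d,1})|^2/8$. An affine map that vanishes on a circle is zero. The mean over one revolution is therefore a positive definite quadratic form in the coefficients of $\iota_a-\iota_{a'}$. Since $a\mapsto\iota_a$ is bi-Lipschitz near the identity, (\ref{sep}) follows.

In case 3), compactness of $\mathcal T$ makes $h_{a^\ast}$ a finite covering over a slightly larger cube, with smooth inverse branches $\varphi_j$. For $x\in\mathcal X$ and a unit vector $v$, let
$$\Phi(x,v)=\min\big\{1,\ \min_j|H(\varphi_j(x))v|\big\}.$$
The zero set of the nonzero analytic map $Hv$ is a null set, and so is its image under $h_{a^\ast}$. Thus the continuous function $\Phi(\cdot,v)$ is positive almost everywhere. By Weyl's equidistribution theorem, the time average of $\Phi^2(x_d,v)$ tends to the integral of $\Phi^2(\cdot,v)$ against a positive density on $\mathcal X$. By equicontinuity and compactness, the convergence is uniform in $v$ and the limit is bounded below by some $c_2>0$.

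Let $\epsilon$ be the radius of $\mathcal A_0$, let $a\ne a'$ lie in $\mathcal A_0$, and put $v=(a-a')/|a-a'|$. If $|h_a(b)-x_d|\ge2\epsilon$, the integrand is at least $|a-a'|^2$. Otherwise $|h_{a^\ast}(b)-x_d|=O(\epsilon)$, so $b$ is within $O(\epsilon)$ of some $\varphi_j(x_d)$, and
$$|h_a(b)-h_{a'}(b)|\ge[\Phi(x_d,v)-O(\epsilon)]|a-a'|.$$
In both situations the integrand is at least $[\Phi^2(x_d,v)/2-O(\epsilon)]|a-a'|^2$, uniformly in $b$, $a$, $a'$, and time. For small $\epsilon$ this gives (\ref{sep}) with $c_0=c_2/4$. \eop

\emph{Remark 6:} By case 1), an unknown principal point alone forces logarithmic growth, whatever the manipulator and the desired trajectory. Suppose, in any of the three cases, that the closure of the range of $x_d$ consists of attained regular values of the map at the center of $\mathcal A_0$. This property persists under small perturbations, so Assumption 2 holds throughout a small ball and both theorems apply. The best constant is then $p\sigma^2T$ in the following sense. No controller falls below it with positive probability on a set of parameters of positive measure, whereas the controller of Section III comes arbitrarily close to it, with probability arbitrarily close to one, for every parameter in the ball and all bounded delays.

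\section{Conclusion}

We have studied visual tracking for revolute manipulators with visible features and a nonsingular task, when the camera delivers randomly timed, delayed frames with sub-Gaussian noise. An observer of the whole kinematic map, a restart rule, and the Slotine--Li controller together give almost sure convergence of the image-space position and velocity errors. This requires no correct camera or kinematic model and no assumption on the estimated Jacobian matrix. With a correct $p$-parameter model, a known norm bound, and bounded delays, the integrated squared error is at most logarithmic with high probability, and under the conditions of Theorem 2 its constant can be brought arbitrarily close to the optimal one. Efficient implementation of the observer and the treatment of joint and visibility constraints remain open.

\begin{thebibliography}{99}
\bibitem{Espiau} B. Espiau, F. Chaumette, and P. Rives, ``A new approach to visual servoing in robotics,'' \emph{IEEE Trans. Robot. Autom.}, vol.~8, no.~3, pp.~313--326, 1992.
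\bibitem{Hutchinson} S. Hutchinson, G. D. Hager, and P. I. Corke, ``A tutorial on visual servo control,'' \emph{IEEE Trans. Robot. Autom.}, vol.~12, no.~5, pp.~651--670, 1996.
\bibitem{SlotineLi} J.-J. E. Slotine and W. Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~3, pp.~49--59, 1987.
\bibitem{Cheah} C. C. Cheah, C. Liu, and J.-J. E. Slotine, ``Adaptive tracking control for robots with unknown kinematic and dynamic properties,'' \emph{Int. J. Robot. Res.}, vol.~25, no.~3, pp.~283--296, 2006.
\bibitem{Liu} Y.-H. Liu, H. Wang, C. Wang, and K. K. Lam, ``Uncalibrated visual servoing of robots using a depth-independent interaction matrix,'' \emph{IEEE Trans. Robot.}, vol.~22, no.~4, pp.~804--817, 2006.
\bibitem{Wang} H. Wang, ``Adaptive visual tracking for robotic systems without image-space velocity measurement,'' \emph{Automatica}, vol.~55, pp.~294--301, 2015; arXiv:1401.6904.
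\bibitem{WangPassivity} H. Wang, ``Passivity-based adaptive control for visually servoed robotic systems,'' arXiv:1506.08762, 2015.
\bibitem{Liang} X. Liang, H. Wang, Y.-H. Liu, W. Chen, and J. Zhao, ``A unified design method for adaptive visual tracking control of robots with eye-in-hand/fixed camera configuration,'' \emph{Automatica}, vol.~59, pp.~97--105, 2015.
\bibitem{LiPan} Z. Li, B. Lai, and Y. Pan, ``Image-based composite learning robot visual servoing with an uncalibrated eye-to-hand camera,'' \emph{IEEE/ASME Trans. Mechatronics}, vol.~29, 2024.
\bibitem{Yan} X. Yan, C. Chen, and X. Li, ``Adaptive vision-based control of redundant robots with null-space interaction for human-robot collaboration,'' arXiv:2603.08089, 2026.
\bibitem{Piepmeier} J. A. Piepmeier, G. V. McMurray, and H. Lipkin, ``Uncalibrated dynamic visual servoing,'' \emph{IEEE Trans. Robot. Autom.}, vol.~20, no.~1, pp.~143--147, 2004.
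\bibitem{Lyu} S. Lyu and C. C. Cheah, ``Data-driven learning for robot control with unknown Jacobian,'' \emph{Automatica}, vol.~120, 2020.
\bibitem{Bai} X. Bai, F. Tan, and M. Hou, ``Data-driven pose tracking control for model-free robotic manipulators,'' in \emph{Proc. 5th Conf. Fully Actuated System Theory and Applications}, 2026, pp.~1950--1954.
\bibitem{LaiRobbins} T. L. Lai and H. Robbins, ``Adaptive design and stochastic approximation,'' \emph{Ann. Statist.}, vol.~7, no.~6, pp.~1196--1221, 1979.
\bibitem{Guo95} L. Guo, ``Convergence and logarithm laws of self-tuning regulators,'' \emph{Automatica}, vol.~31, no.~3, pp.~435--450, 1995.
\bibitem{ZLiu} Z. Liu, ``Control and identification in least-squares self-tuning regulation with unknown input gain,'' arXiv:2609.11831, 2026.
\bibitem{JWang} J. Wang, B. D. Lee, I. Ziemann, and N. Matni, ``Logarithmic regret for nonlinear control,'' arXiv:2501.10261, 2025.
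\bibitem{SlotineBook} J.-J. E. Slotine and W. Li, \emph{Applied Nonlinear Control}. Prentice-Hall, 1991.
\bibitem{Shapiro} H. S. Shapiro and R. A. Silverman, ``Alias-free sampling of random noise,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~8, no.~2, pp.~225--248, 1960.
\bibitem{Williams} D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, no.~2, pp.~3--86, 1959.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{ClarkeBarron} B. S. Clarke and A. R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~3, pp.~453--471, 1990.
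\bibitem{YangBarron} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, no.~5, pp.~1564--1599, 1999.
\bibitem{Zhang} T. Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, no.~5, pp.~2180--2210, 2006.
\bibitem{Safonov} M. G. Safonov and T.-C. Tsao, ``The unfalsified control concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp.~843--847, 1997.
\bibitem{FuBarmish} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~12, pp.~1097--1103, 1986.
\bibitem{Guo96} L. Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~1, pp.~79--89, 1996.
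\bibitem{Rissanen} J. Rissanen, ``Stochastic complexity and modeling,'' \emph{Ann. Statist.}, vol.~14, no.~3, pp.~1080--1100, 1986.
\end{thebibliography}

\end{document}
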